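# How much can the cavity method overestimate the volume of a polytope?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method assigns a Bethe estimate of the volume to a polytope cut out of a box in $\mathbb R^N$ by $M$ linear inequalities. The estimate depends on the coordinates, since a linear map can create or remove loops. We prove that it never exceeds the true volume by more than a factor $C^N$, with $C$ an absolute constant, whatever the graph, the coefficients and the number of inequalities. When the single-site beliefs are log-concave, the factor is at most $e^{\min(N,M)}$. Both bounds come from a volume inequality for arbitrary log-concave measures, in which the constant $e$ is optimal. For simplices given by $N+1$ inequalities the factor is at most $\sqrt{N+1}\,e^{N/2}$. When $N+1$ is a power of two, suitable coordinates and beliefs attain this up to a power of $N$.

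## I. INTRODUCTION

The steady states of a metabolic network, the feasible plans of a linear economy and the couplings of a perceptron are all described by linear constraints on real variables. A basic quantity in each case is the volume $V$ of the set of solutions of a system such as
$$\sum_{i=1}^N\xi_i^\mu x_i\ge\gamma^\mu,\qquad \mu=1,\dots,M. \tag{1}$$
Font-Clos, Massucci and Pérez Castillo [1] study (1) with the cavity method, which had been applied to equalities in [2]. The method is exact when the bipartite graph of the matrix $\xi$ is a tree. In Sect. VI A of [1] they observe that loops depend on the coordinates: a linear map turns the loopy graph of their tetrahedron into a tree. They then ask which transformations one should use.

Here we ask the opposite question. If a change of variables can repair the Bethe estimate, how far can one inflate it? For general graphical models there is no limit, since a frustrated system may have no solutions and a positive Bethe partition function. For polytopes one might expect the error to grow with the degrees, with the number of constraints, or with the conditioning of $\xi$.

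We show that the overestimate is at most a constant factor per dimension. The factor can be taken to be $e$ when the single-site beliefs are log-concave, which covers every limit of belief propagation started from uniform messages in a bounded box. It cannot be taken below $\sqrt e$, and for simplices $\sqrt e$ is the exact base. We do not determine the best base for general polytopes.

Section II defines the Bethe estimate. Section III states the main theorem and attaches a one-dimensional integral to each factor node. Section IV proves a volume inequality in terms of these integrals, and Section V removes the assumption of log-concavity. Section VI shows how sharp the bounds are and returns to the choice of coordinates. Section VII concludes, and two lemmas are derived in the appendices.

## II. MODEL DEFINITIONS

Let $D=D_1\times\dots\times D_N$ be a product of closed intervals, possibly unbounded. Let $h_\mu(x)=\xi^\mu\cdot x-\gamma^\mu$ with $\xi^\mu\neq0$. We assume throughout that
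$$K=\{x\in D:\ h_\mu(x)\ge0,\ \mu=1,\dots,M\}$$
is bounded, and write $V$ for its volume. The variable node $i$ is joined to the factor node $\mu$ when $\xi_i^\mu\ne0$, and $\partial i$, $\partial\mu$ denote neighbourhoods. With $\Theta$ the Heaviside function, the cavity equations for $x_i\in D_i$ are
$$P_i^{(\nu)}(x_i)\propto\prod_{\mu\in\partial i\setminus\nu}m_\mu^{(i)}(x_i),\qquad m_\mu^{(i)}(x_i)\propto\int dx_{\partial\mu\setminus i}\,\Theta(h_\mu)\prod_{\ell\in\partial\mu\setminus i}P_\ell^{(\mu)}(x_\ell). \tag{2}$$
A solution gives densities $P_i\propto\prod_{\mu\in\partial i}m_\mu^{(i)}$ and $P_\mu\propto\Theta(h_\mu)\prod_{i\in\partial\mu}P_i^{(\mu)}$. The one-variable marginals of $P_\mu$ are then the $P_i$.

More generally, a *system of beliefs* $P$ consists of:

- a probability density $P_i$ on each $D_i$, with finite first moment and finite entropy;
- a probability density $P_\mu$ on each $\mathbb R^{\partial\mu}$, carried by $\{h_\mu\ge0\}$, whose one-variable marginals are the $P_i$.

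Write $H$ for differential entropy and KL for relative entropy. The *total correlation* of a joint law is its relative entropy with respect to the product of its marginals. Let $I_\mu$ be the total correlation of $P_\mu$. The Bethe estimate of the volume is
$$V_B[P]=\exp\Big(\sum_{i=1}^NH(P_i)-\sum_{\mu=1}^MI_\mu\Big). \tag{3}$$
Equations (2) are the stationarity conditions of (3), and on a tree the maximum of (3) is $V$ [3]. We may assume that every $I_\mu$ is finite, since otherwise $V_B[P]=0$.

We use repeatedly Prékopa's theorem that marginals of log-concave functions are log-concave [4]. In particular, if $D$ is bounded and (2) is iterated from uniform messages, all the messages are log-concave, and so are their limits.

When we change variables we take $D=\mathbb R^N$ and count the faces of any box among the $M$ inequalities. The quantity to compare between coordinate systems is the ratio $V_B[P]/V$.

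## III. BELIEFS AND ONE-DIMENSIONAL INTEGRALS

Our main result is the following.

**Theorem 1.** *Let $P$ be any system of beliefs.*

*(a) If every $P_i$ is log-concave, then $V_B[P]\le e^{\min(N,M)}\,V$.*

*(b) In all cases $V_B[P]\le C^N\,V$, where one may take $C=1500e^2$.*

The first step is to bound the cost of each factor node by a one-dimensional quantity. For a real random variable $Y$ of mean zero and for $\varepsilon>0$, define
$$B_Y(\varepsilon)=\inf_{\eta\in\mathbb R}\ \mathbb E\big[e^{\eta Y}\,\mathbf 1_{Y\le\varepsilon}\big]\le1. \tag{4}$$
This is the probability of the constraint $Y\le\varepsilon$, corrected by the cost of keeping the mean at zero. If $Z$ has mean zero and $Z\le\varepsilon$, then changing measure to the law of $Z$ and applying Jensen's inequality gives
$$B_Y(\varepsilon)\ge e^{-\mathrm{KL}(Z\|Y)}. \tag{5}$$
If $Y$ is symmetric, we may take for $Z$ the variable $Y$ conditioned on $|Y|\le\varepsilon$. Then
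$$B_Y(\varepsilon)\ge\mathbb P(|Y|\le\varepsilon). \tag{6}$$

Given beliefs $P$, let $\bar x_i$ be the mean of $P_i$. Then $\bar x_i$ is interior to $D_i$. Also $\varepsilon_\mu=h_\mu(\bar x)$ is the mean of $h_\mu$ under the density $P_\mu$, so it is positive. Thus $\bar x$ is interior to $K$.

Let $X$ have independent coordinates with laws $P_i$, and put $Y_\mu=-\xi^\mu\cdot(X-\bar x)$. Under $P_\mu$ the same linear form has mean zero and is at most $\varepsilon_\mu$. Relative entropy does not increase under a map, so (5) gives
$$e^{-I_\mu}\le B_{Y_\mu}(\varepsilon_\mu),\qquad\text{and hence}\qquad V_B[P]\le e^{H(X)}\prod_\mu B_{Y_\mu}(\varepsilon_\mu). \tag{7}$$

## IV. A VOLUME INEQUALITY FOR LOG-CONCAVE MEASURES

We first place the problem among earlier results, which are of two kinds: (i) bounds on the Bethe approximation and (ii) geometric inequalities.

Those of the first kind rely on special structure. The Bethe partition function is a lower bound for log-supermodular binary models [5], for the permanent [6], and for certain models built from real stable polynomials [7]. For the permanent the worst ratio is known exactly [8]. We know of no bound covering an arbitrary system (1), and Section VI B shows that the Bethe estimate is not a lower bound there.

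Among those of the second kind, Barvinok and Rudelson [9] estimate the volume of a section of the orthant by a different, maximum-entropy formula, with an error exponential in the codimension. Closest to our result is the Gaussian correlation inequality. It was proved for symmetric slabs by Khatri and Šidák [10], and this case was applied to volumes by Gluskin [11]. Royen proved it for symmetric convex sets [12], and Nakamura and Tsuji for centred convex sets [13]. For Gaussian $X$, the tilted form given by Courtade [14, Corollary 2] implies (8) below with $N/2$ in place of $\min(N,M)$. Cavity marginals are not Gaussian, however, and we need a statement for every log-concave law.

**Theorem 2.** *Let $X$ be a random vector in $D$ with a log-concave density on $\mathbb R^N$, whose mean $\bar x$ is interior to $K$. Put $Y_\mu=-\xi^\mu\cdot(X-\bar x)$ and $\varepsilon_\mu=h_\mu(\bar x)$. Then*
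$$V\ \ge\ e^{H(X)-\min(N,M)}\prod_{\mu=1}^MB_{Y_\mu}(\varepsilon_\mu). \tag{8}$$

No symmetry or independence is assumed. Theorem 1(a) follows from (7) and (8).

The proof moves every hyperplane by an independent amount and pays for each one separately. This accounting is borrowed from the entropy method in discrepancy theory [15] and from rate–distortion theory [16]. For $\theta>0$ the price of one hyperplane is
$$G_Y(\theta)=\inf_u\ \mathbb E[-\log u(Y)],$$
where $u\ge0$ ranges over nonincreasing functions with $\theta\int u(y)e^{\theta y}dy=1$. Such a function satisfies $u(y)\le e^{-\theta y}$, so the expectation is well defined. We set $G_Y(0)=0$. A change of scale gives $G_{\lambda Y}(\theta)=G_Y(\lambda\theta)$ for $\lambda>0$. In Appendix A we prove the following.

**Lemma 1.** *If $Y$ has a log-concave density and mean zero, then for all $\theta\ge0$ and $\varepsilon>0$,*
$$G_Y(\theta)\le e\,\theta\varepsilon-\log B_Y(\varepsilon),\qquad B_Y(\varepsilon/e)\ge B_Y(\varepsilon)/e .$$

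*Proof of Theorem 2.* Translate so that $\bar x=0$, and write $y_\mu(x)=-\xi^\mu\cdot x$. For $g\in\mathbb R^M$ let $V(g)$ be the volume of $\{x\in D:y_\mu(x)\le g_\mu\ \forall\mu\}$. This set is bounded because $K$ is. The function $V(g)$ is log-concave and nondecreasing in each coordinate. It is positive near $\varepsilon=(\varepsilon_\mu)$, and $V(\varepsilon)=V$. Hence there are $\theta_\mu\ge0$ such that
$$V(g)\le V\exp\sum_\mu\theta_\mu(g_\mu-\varepsilon_\mu)\qquad\text{for all }g. \tag{9}$$

For each $\mu$ with $\theta_\mu=0$, let $g_\mu\to\infty$ in (9) and put $u_\mu\equiv1$. For each other $\mu$, take a function $u_\mu$ admissible for $\theta_\mu$. It decreases to zero, so $u_\mu(y)=n_\mu([y,\infty))$ almost everywhere for a positive measure $n_\mu$. By Fubini's theorem $\int e^{\theta_\mu g}\,n_\mu(dg)=1$. Integrating (9) against the product of these measures gives
$$\int_Ddx\prod_\mu u_\mu(y_\mu(x))\le V\exp\Big(-\sum_\mu\theta_\mu\varepsilon_\mu\Big).$$

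For $0<\lambda\le1$ the vector $\lambda X$ lies in $D$. By Jensen's inequality, the logarithm of the left side is at least $H(\lambda X)+\sum_\mu\mathbb E\log u_\mu(\lambda Y_\mu)$. Optimising each $u_\mu$, we obtain
$$\log V\ge H(X)+N\log\lambda+\sum_\mu\big[\theta_\mu\varepsilon_\mu-G_{Y_\mu}(\lambda\theta_\mu)\big].$$
For $\lambda=1/e$, Lemma 1 bounds each bracket below by $\log B_{Y_\mu}(\varepsilon_\mu)$. This gives (8) with $N$ in the exponent. For $\lambda=1$ it bounds each bracket below by $\log B_{Y_\mu}(\varepsilon_\mu/e)\ge\log B_{Y_\mu}(\varepsilon_\mu)-1$. This gives (8) with $M$ in the exponent. ∎

Inequality (8) does not require the messages to have converged. Any log-concave single-site densities on $D$ whose means form an interior point of $K$ give a certified lower bound on $V$.

## V. BELIEFS THAT ARE NOT LOG-CONCAVE

We now replace each $P_i$ by a uniform density whose width is set by its entropy. The difficulty is that $M$ is unrestricted, so we cannot lose even a small constant at each factor node. The next lemma, proved in Appendix B, keeps the cost $I$ exact and loses only a factor in the scale.

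**Lemma 2.** *Let $X_1,\dots,X_k$ have a joint density, mean zero, finite entropies and total correlation $I<\infty$. Suppose that $\sum_iX_i\le\varepsilon$ almost surely. Put $\ell_i=e^{H(X_i)-1}$, and let $\|\ell\|$ be the Euclidean norm. Then*

*(a) $I\ge\log(\|\ell\|/\varepsilon)-\tfrac12$;*

*(b) for independent $U_i$ uniform on $[-1,1]$, we have $\mathbb P\big(|\sum_i\ell_iU_i|\le3000\,\varepsilon\big)\ge e^{-I}$.*

*Proof of Theorem 1(b).* Put $L_i=e^{H(P_i)-1}$. A density on a half-line, with mean at distance $d$ from the endpoint, has entropy at most $1+\log d$. Therefore $[\bar x_i-L_i,\bar x_i+L_i]\subseteq D_i$.

Apply Theorem 2 to the vector with coordinates $\bar x_i+L_iU_i/3000$. Its entropy is $\sum_iH(P_i)-N\log(1500e)$. For each $\mu$, apply Lemma 2(b) to the variables $-\xi_i^\mu(x_i-\bar x_i)$, $i\in\partial\mu$, distributed according to $P_\mu$. For these, $\ell_i=|\xi_i^\mu|L_i$. Together with (6), this shows that the $\mu$-th factor in (8) is at least $e^{-I_\mu}$. Hence $V\ge(1500e^2)^{-N}V_B[P]$. ∎

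## VI. EXAMPLES AND CHANGES OF VARIABLES

In this section $D=\mathbb R^N$.

### A. A toy example for the constant $e$

The exponent $\min(N,M)$ in (8) cannot be multiplied by any constant smaller than one. Take $\varepsilon=1/N$ and the $N+1$ inequalities $x_i\le\varepsilon$ and $-\sum_ix_i\le\varepsilon$. Then $V=((N+1)\varepsilon)^N/N!\le(e\varepsilon)^N$.

Let the $X_i$ be independent with density $e^{-|x|}/2$, so that $e^{H(X)}=(2e)^N$. In (5) take $Z=\varepsilon(1-E)$ with $E$ a standard exponential. This gives $B_{X_i}(\varepsilon)\ge(e\varepsilon/2)e^{-\varepsilon}$. By (6), unimodality and Chebyshev's inequality, the last factor is at least a constant times $\varepsilon/\sqrt N$. Therefore
$$e^{H(X)}\prod_\mu B_{Y_\mu}(\varepsilon_\mu)\ge e^{N-O(\log N)}\,V .$$

### B. The worst coordinates for a simplex

The tetrahedron of [1] is the case $N=3$ of a simplex given by $N+1$ inequalities. Taking $N$ of the $h_\mu$ as coordinates makes the graph a tree, so every simplex has coordinates in which the method is exact. We now find the other extreme.

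**Theorem 3.** *Let $K$ be an $N$-dimensional simplex given by $M=N+1$ inequalities. In any coordinates and for any beliefs,*
$$V_B[P]\le\sqrt{N+1}\;e^{N/2}\,V .$$
*If $N+1\ge4$ is a power of two, there are coordinates, and beliefs with log-concave $P_i$, for which $V_B[P]\ge e^{N/2-O(\log N)}V$.*

*Proof of the upper bound.* Let $\beta_0,\dots,\beta_N$ be the barycentric coordinates of $\bar x$, indexed by the constraints, with $\beta_0$ the largest. Let $\Xi$ be the matrix with rows $\xi^1,\dots,\xi^N$. Then
$$V=\frac1{N!\,|\det\Xi|}\prod_{\mu=1}^N\frac{\varepsilon_\mu}{\beta_\mu},\qquad\prod_{\mu=1}^N\beta_\mu\le\Big(\frac{1-\beta_0}N\Big)^N\le(N+1)^{-N}.$$
With $L_i$ as in Section V, Hadamard's inequality gives $\prod_{\mu=1}^N\|(\xi_i^\mu L_i)_i\|\ge|\det\Xi|\prod_iL_i$. Use $I_0\ge0$, and Lemma 2(a) for the other constraints. The result is
$$V_B[P]\le\frac{e^{3N/2}}{|\det\Xi|}\prod_{\mu=1}^N\varepsilon_\mu\le e^{3N/2}\frac{N!}{(N+1)^N}\,V .$$
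The bound follows from $N!\le(N+1)^{N+1/2}e^{-N}$.

*Proof of the lower bound.* Take a Hadamard matrix of order $N+1$ whose first column consists of ones. Delete that column and call the rows $s^\mu\in\{\pm1\}^N$. All simplices are affinely equivalent, so it suffices to treat the constraints $s^\mu\cdot x\le1$. The rows sum to zero, and any $N$ of them have determinant $\pm(N+1)^{(N-1)/2}$. Thus
$$\log V=\log\frac{(N+1)^{(N+1)/2}}{N!}=N-\frac N2\log N+O(\log N). \tag{10}$$

Let $E$ be a standard exponential conditioned on $[0,N]$, and put $Y=\mathbb E[E]-E$. Then $Y\le1$ and $H(Y)=1-O(Ne^{-N})$.

Following Rubin and Sellke [17], we write $Y=R_1+R_2$ with each $R_i$ symmetric and $|R_i|\le N/2$. To do so, recall that a centred law is a mixture of centred two-point laws. For the one on $\{-a,b\}$, take $R_1$ uniform on $[-\frac{a+b}2,\frac{a+b}2)$. Let $-R_2$ be $R_1+a$, reduced modulo $a+b$ to the same interval. Then $R_2$ is also uniform, and $R_1+R_2$ has the required law. Put $R_i=0$ for $i>2$.

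Let $g$ be an independent centred Gaussian vector in the hyperplane $\sum_ig_i=0$, with variance $\sigma^2=N^4$ in each direction of that hyperplane. Define $P_\mu$ as the law of
$$x_i=s_i^\mu\,(g_i+R_i),\qquad i=1,\dots,N .$$
Then $s^\mu\cdot x=Y\le1$. Each $g_i+R_i$ is symmetric, so the marginal $P_i$ does not depend on $\mu$. With $v=\sigma^2(1-1/N)$ we have $(\log P_i)''=-1/v+\mathrm{Var}(R_i\mid g_i+R_i)/v^2\le0$. Hence $P_i$ is log-concave.

Split $g+R$ into its components along and orthogonal to $(1,\dots,1)$. Conditioning on $R$ can only lower the entropy of the second component, so
$$H(P_\mu)\ge H(Y)-\tfrac12\log N+\tfrac{N-1}2\log(2\pi e\sigma^2).$$
Gaussians maximise entropy at given variance, so $\sum_iH(P_i)\le\frac N2\log(2\pi ev)+O(N^{-2})$. Each variable belongs to $N+1$ factors. Consequently
$$\begin{aligned}\log V_B[P]&=\sum_\mu H(P_\mu)-N\sum_iH(P_i)\\&\ge(N+1)\big(1-\tfrac12\log N\big)-\tfrac{N^2}2\log\big(1-\tfrac1N\big)-O(\log N).\end{aligned}$$
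The middle term is at least $N/2$. Comparison with (10) completes the proof. ∎

These beliefs bound the supremum of (3) from below. We do not claim that they solve (2).

### C. The best coordinates for a general polytope

Theorem 1 suggests a rule for choosing the transformation asked for in [1]: make the estimate as large as possible. Let $\widehat V$ be the supremum of $V_B[P]/|\det T|$ over invertible linear maps $T$ and over beliefs $P$ for the transformed system with log-concave $P_i$.

**Corollary.** *If $K$ has nonempty interior, then*
$$\big(64\log(4M/N)\big)^{-N/2}\,V\le\widehat V\le e^N\,V .$$

*Proof.* The upper bound is Theorem 1(a). For the lower bound, choose coordinates in which the uniform law on $K$ has mean zero and identity covariance. Then $V\le(2\pi e)^{N/2}$ by the Gaussian entropy bound, and $K$ contains the unit ball [18]. After normalising $\|\xi^\mu\|=1$, each constraint therefore holds on the slab $|\xi^\mu\cdot x|\le1$.

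Let $P_i$ be uniform on $[-\delta,\delta]$, with $\delta^{-2}=2\log(4M/N)$. To define $P_\mu$, draw the moduli $|x_i|$ independently and uniformly in $[0,\delta]$. Then draw the signs uniformly among those that put $x$ in the slab. This set of signs is symmetric, so the marginals are the $P_i$. By Hoeffding's inequality it contains at least a fraction $1-2e^{-1/(2\delta^2)}=1-N/(2M)$ of all signs. Since $M>N$, this gives $I_\mu\le N/M$ and $V_B[P]\ge(2\delta/e)^N$. The claim follows from $\pi e^3<64$. ∎

## VII. CONCLUSIONS

For systems of linear inequalities, loops can inflate the Bethe estimate of the volume by at most a constant factor per dimension. An exponential inflation does occur, even for a simplex, for which other coordinates make the method exact.

For log-concave single-site beliefs the best base lies between $\sqrt e$ and $e$. For arbitrary beliefs our constant is much larger, and we have not tried to optimise it. We expect $\sqrt e$ to be correct in both cases. Since Theorem 2 is sharp, a proof would have to use more of the consistency of the beliefs than is kept in (7). We also leave open whether the logarithm in the Corollary is needed.

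## APPENDIX A: DERIVATION OF LEMMA 1

We drop the subscript $Y$. Let $p$ be the density of $Y$, and let $J\ni0$ be the interior of its support. Put
$$F(y)=\mathbb P(Y\le y),\quad S=1-F,\quad A(y)=\mathbb E(y-Y)_+,\quad c(y)=\mathbb E(Y-y)_+,\quad\tau=c/S .$$
Then $A'=F$, $c'=-S$ and $A(y)=y+c(y)$. The functions $F,S,A,c$ are log-concave, so $p/F$ and $\tau$ are nonincreasing on $J$. For $y\in J$ and all real $z$, tangent lines to $\log A$ and $\log c$ give
$$A(z)\le A(y)\,e^{(z-y)F(y)/A(y)},\qquad c(z)\le c(y)\,e^{-(z-y)/\tau(y)}. \tag{A1}$$
Integrating the corresponding bounds for $F$ and $S$ gives, on $J$,
$$pA\le F^2,\qquad pc\le S^2. \tag{A2}$$

A subscript $0$ denotes the value at $y=0$. By (A1), $\tau_0\le c(-\tau_0)\le eS_0\tau_0$, which is Grünbaum's bound $S_0\ge1/e$. Define $\theta_0=p_0/F_0$ and $t=\min(1,S_0/F_0)$. Using $A_0=c_0$ and (A2), we get
$$\frac1{e-1}\le t\le1,\qquad\theta_0\tau_0=\frac{p_0c_0}{F_0S_0}\le t. \tag{A3}$$

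**Bounds on $B$.** Let $b$ be a supergradient of $\log p$ at $0$. Then $\hat p(y)=p(y)e^{-by}$ is log-concave and takes its maximum $p_0$ at $0$. Replacing $p$ by $\hat p$ in (4) does not change the infimum. Since $\hat p(y/e)\ge\hat p(y)$, a change of variable gives $B(\varepsilon/e)\ge B(\varepsilon)/e$. This is the second claim of the lemma. Bounding $\hat p$ by $p_0$ and taking $\eta=1/\varepsilon$ gives
$$B(\varepsilon)\le e\,\varepsilon\,p_0. \tag{A4}$$

Next let $\varepsilon\in J$ and $\eta>0$, and write $F,A$ for the values at $\varepsilon$. Two integrations by parts and (A1) give
$$\int_{-\infty}^\varepsilon p(z)e^{\eta(z-\varepsilon)}dz=F-\eta A+\eta^2\int_{-\infty}^\varepsilon A(z)e^{\eta(z-\varepsilon)}dz\le F-\eta A+\frac{\eta^2A}{\eta+F/A}.$$
The right side equals $F/(1+\eta A/F)$, so
$$B(\varepsilon)\le\frac{e^{\eta\varepsilon}F}{1+\eta A/F}. \tag{A5}$$

**Bounds on $G$.** Let $\theta>0$ and put $w=\theta ue^{\theta y}$ in the definition of $G$. Since $Y$ is centred,
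$$G(\theta)\le\log\theta-\mathbb E\log w(Y)$$
for every probability density $w$ such that $w(y)e^{-\theta y}$ is nonincreasing. We make two choices of $w$.

The first shows that
$$G(\theta)\le\theta\big(y+\tau(y)\big)-\log F(y)\qquad\text{for every }y\in J. \tag{A6}$$
Write $\tau,S,F$ for the values at $y$. Put $k=\theta\tau$ and $z=y+\tau\log(S(1+k)/k)$. Take $w(x)\propto\exp[-\theta(z-x)_+-(x-z)_+/\tau]$. By (A1),
$$G(\theta)\le\log(1+k)+\theta z+(1+k)\frac{c(z)}\tau\le\theta y+k+\log(1+k)+k\log\frac{S(1+k)}k .$$
The inequality $\log x\le x-1$ gives $\log(F(1+k))+k\log(S(1+k)/k)\le0$, and (A6) follows.

The second choice shows that
$$G(\theta)\le1+\log(\theta/p_0)\qquad\text{for }\theta\ge\theta_0. \tag{A7}$$
We use the bound $H(w)\le1-\log\sup w$, valid for log-concave densities on the line [19]. We also use that the one-sided derivatives of $\log p$ are at most $p/F$ on $J$. This follows by integrating the tangent bound for $p$.

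Suppose that $p(y)/F(y)=\theta$ for some $y\le0$ in $J$. Let $w=p$ on $(y,\infty)$, and $w(x)=p(y)e^{\theta(x-y)}$ for $x\le y$. This is an admissible log-concave probability density with $w(0)=p_0$. By (A2) we have $\theta A(y)\le F(y)$, so
$$-\mathbb E\log w(Y)=-\int_y^\infty p\log p-F(y)\log p(y)+\theta A(y)\le H(w)\le1-\log p_0 .$$
If there is no such $y$, then $p/F<\theta$ throughout $J$. In that case $\log F$ has bounded derivative, so $J$ is unbounded below. Then $w=p$ is admissible and gives the same bound. This proves (A7).

**Comparison.** We must show that $G(\theta)\le e\theta\varepsilon-\log B(\varepsilon)$. For $\theta=0$ this holds because $B\le1$. If $F(\varepsilon)=1$, the density $w(x)=\theta e^{\theta(x-\varepsilon)}\mathbf 1_{x\le\varepsilon}$ gives $G(\theta)\le\theta\varepsilon$, which suffices. So let $\theta>0$ and $\varepsilon\in J$.

*Case 1: $\theta\ge\theta_0$.* By (A7) and $1+\log x\le x$, we have $G(\theta)\le e\theta\varepsilon-\log(e\varepsilon p_0)$. Now use (A4).

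*Case 2: $\theta<\theta_0$ and $e\varepsilon\le\tau_0$.* By (A6) at $y=0$ and (A3),
$$G(\theta)-e\theta\varepsilon\le\theta_0(\tau_0-e\varepsilon)-\log F_0\le1-e\theta_0\varepsilon-\log F_0\le-\log(e\varepsilon p_0).$$
Again use (A4).

*Case 3: $\theta<\theta_0$ and $e\varepsilon>\tau_0$.* Write $F,S,A,\tau$ for the values at $\varepsilon$. Apply (A6) at $y=\varepsilon$, and (A5) with $\eta=(e-1)\theta$. It then suffices to prove $\theta\tau\le\log(1+(e-1)\theta A/F)$, that is,
$$\chi(\theta\tau)\le\frac A{F\tau},\qquad\text{where }\chi(x)=\frac{e^x-1}{(e-1)x}.$$
The function $\chi$ is increasing and convex, with $\chi(0^+)=1/(e-1)$ and $\chi(1)=1$. Since $\theta\tau\le\theta_0\tau_0\le t$,
$$\chi(\theta\tau)\le t+\frac{1-t}{e-1}. \tag{A8}$$

Put $a=\varepsilon/\tau\ge\varepsilon/\tau_0>1/e$ and $s=t/(1+t)\le S_0$. By (A1), $S=c(\varepsilon)/\tau\ge c_0e^{-a}/\tau_0\ge se^{-a}$. Therefore
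$$\frac A{F\tau}=\frac{a+S}{1-S}\ge\frac{ae^a+s}{e^a-s}\ge t+(1-t^2)a. \tag{A9}$$
The last step uses the identity
$$ae^a+s-(e^a-s)\big(t+(1-t^2)a\big)=t\,\big[\,ta(e^a-1)-(e^a-1-a)\big].$$
Its right side is nonnegative for $t\ge1/2$, by comparison of power series. Finally, (A3) gives $(1+t)a\ge1/(e-1)$. Thus the right side of (A9) is at least that of (A8). ∎

## APPENDIX B: DERIVATION OF LEMMA 2

Total correlation does not increase when we discard variables, or when we replace disjoint groups of variables by functions of them. Put $Y=\sum_iX_i$.

**Part (a).** We first show, without using the constraint, that
$$H(Y)\ge\log\|\ell\|+\tfrac12-I. \tag{B1}$$
This is an entropic form of the sharp Young inequality, obtained by the duality of [20]. It is trivial for $k=1$, so let $k\ge2$.

Let $\rho_i$ be the density of $X_i$. Put $q_i=\ell_i^2/\|\ell\|^2$ and $f_i=\rho_i^{1-q_i}$, so that $f_i$ has norm one in $L^{1/(1-q_i)}$. Since $\sum_iq_i=1$, the sharp Young inequality [21] gives
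$$\|f_1*\dots*f_k\|_\infty\le\prod_i\Big(\frac{q_i^{q_i}}{(1-q_i)^{1-q_i}}\Big)^{1/2}\le e^{1/2}\prod_iq_i^{q_i/2}.$$
If $w$ is the density of $Y$, the same quantity bounds $\int w(\sum_ix_i)\prod_if_i(x_i)\,dx$. By Jensen's inequality with respect to the joint law, the logarithm of this integral is at least
$$H(X_1,\dots,X_k)-H(Y)-\sum_i(1-q_i)H(X_i)=\sum_iq_iH(X_i)-I-H(Y).$$
Since $\sum_iq_i\big(H(X_i)-\frac12\log q_i\big)=1+\log\|\ell\|$, this proves (B1). The constraint gives $H(Y)\le1+\log\varepsilon$, and (a) follows.

**Part (b) when $I\ge1/32$.** The variable $T=\sum_i\ell_iU_i$ is symmetric and unimodal, so $\mathbb P(|T|\le x)$ is concave in $x\ge0$. At $x=4\|\ell\|$, Chebyshev's inequality shows that it is at least $47/48>e^{-1/32}$. By concavity it is at least $e^{-I}$ at $x=4\|\ell\|e^{1/32-I}$. By (a), this value of $x$ is at most $7\varepsilon$.

**Part (b) when $I<1/32$.** We group the variables into blocks, in the manner of Montgomery-Smith's estimates for Rademacher sums [22]. Order them so that $\ell_1\ge\dots\ge\ell_k$. Let $n$ be the largest integer with $n\le k$ and $2^nI\le1/4$. For $j=1,\dots,n$, block $j$ consists of the indices $j,j+n,j+2n,\dots$. Let $W_j$ be the sum of its variables and $\lambda_j$ the Euclidean norm of its $\ell_i$. Put $\Lambda=\sum_j\lambda_j$.

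*Step 1: each block is spread out.* We claim that for every real $z$,
$$a:=\mathbb E\min(|W_j-z|,\varepsilon)\ge\lambda_j/30. \tag{B2}$$
Let $R=Y-W_j$. The mutual information of $W_j$ and $R$ is at most $I$. Applying (B1) to the block therefore gives $H(W_j\mid R)\ge\log\lambda_j+\frac12-2I$.

For an upper bound, use the trial conditional density
$$q(x\mid R)=\frac1{4a}e^{-|x-z|/a}+\frac1{2\varepsilon}e^{-(\varepsilon-R-x)/\varepsilon}\,\mathbf 1_{x\le\varepsilon-R}.$$
Keep the first term when $|W_j-z|\le\varepsilon$. Keep the second on the complementary event, whose probability $\beta$ is at most $a/\varepsilon$. Since $\varepsilon-Y$ is nonnegative with mean $\varepsilon$,
$$H(W_j\mid R)\le-\mathbb E\log q(W_j\mid R)\le\log(4a)+2+\beta\log\frac\varepsilon{2a}\le\log(4a)+2+\frac1{2e}.$$
As $\frac12-2I>\frac1{2e}$, we get $\lambda_j\le4e^2a$. This proves (B2).

*Step 2: $\Lambda\le960\,\varepsilon$.* Let $Z_1,Z_1',\dots,Z_n,Z_n'$ be independent, with $Z_j$ and $Z_j'$ distributed as $W_j$. The relative entropy of $(W_j)$ with respect to $(Z_j)$ is at most $I$. Put $d_j=\min(|Z_j-Z_j'|,\varepsilon)$ and $\Delta=\sum_j\mathbb E\,d_j$. By (B2), $\Delta\ge\Lambda/30$. Suppose that $\Delta>32\varepsilon$, and consider the following events.

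1. $\sum_jd_j<\Delta/2$. The variance of the sum is at most $\varepsilon\Delta$, so this has probability at most $4\varepsilon/\Delta<1/8$.
2. $\sum_jZ_j<-7\varepsilon$ or $\sum_jZ_j'<-7\varepsilon$. Markov's inequality gives $\mathbb P(Y<-7\varepsilon)\le1/8$. By Pinsker's inequality, passing from $(W_j)$ to $(Z_j)$ adds at most $\sqrt{I/2}\le1/8$. So this has probability at most $1/2$.
3. $\sum_j\max(Z_j,Z_j')>\varepsilon$. Since $\sum_jW_j\le\varepsilon$ almost surely, we have $\mathbb P(\sum_jZ_j\le\varepsilon)\ge e^{-I}$. A union bound over the $2^n$ ways of choosing $Z_j$ or $Z_j'$ gives probability at most $2^nI\le1/4$.

With positive probability none of these occurs. In that case
$$\varepsilon\ge\sum_j\max(Z_j,Z_j')=\frac12\sum_j(Z_j+Z_j')+\frac12\sum_j|Z_j-Z_j'|\ge-7\varepsilon+\frac\Delta4>\varepsilon,$$
a contradiction. Hence $\Lambda\le30\Delta\le960\,\varepsilon$.

*Step 3: the tail of $T$.* The first $n$ terms of $T$ contribute at most $\Lambda$ in absolute value. If $n=k$, this finishes the proof. Otherwise the maximality of $n$ gives $I>2^{-n-3}$, and so $n\ge3$.

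For $r\ge0$, the number $\ell_{j+rn}$ is at least every $\ell_i$ with $(r+1)n<i\le(r+2)n$. Therefore $\sum_{i>n}\ell_i^2\le n\min_j\lambda_j^2\le\Lambda^2/n$. Hoeffding's inequality now gives
$$\mathbb P(|T|>3\Lambda)\le2e^{-2n}\le2^{-n-4}\le I/2\le1-e^{-I}.$$
Since $3\Lambda\le3000\,\varepsilon$, part (b) follows. ∎
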